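# TARM Without Randomness: A Conservation Law and a Sharp Threshold for the Turbo Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turbo-type affine rank minimization (TARM) chooses its parameters so that the output error of each module is orthogonal to the input error. This rule is usually justified through large random operators. We ask what it achieves for one fixed partial orthogonal operator of finite size. We show that the linearized iteration has a conservation law, which leads to a sharp threshold. If the operator is injective on the tangent space and supplies one measurement more than the degrees of freedom, then TARM with exactly orthogonal errors converges locally from almost every direction. Without the extra measurement, it escapes along an open set of directions. We further prove convergence from zero under a restricted isometry property of order $3r$, and we determine the exact asymptotic rate. The local results apply to matrix completion with deterministic sampling patterns.

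## I. Introduction

Low-rank models are used in collaborative filtering, localization and control. The basic task is to recover a rank-$r$ matrix $X^*\in\mathbb R^{n_1\times n_2}$ from
$$y=\mathcal A(X^*)\in\mathbb R^m,\qquad m<n=n_1n_2 .$$
Such a matrix has $d=r(n_1+n_2-r)$ degrees of freedom.

Nuclear norm minimization succeeds when $\mathcal A$ has a restricted isometry property (RIP) [2]. So do singular value projection (SVP) [3], normalized iterative hard thresholding [4] and Riemannian gradient descent [5]. Exact local rates are known for hard thresholding [6]. They are also known for relaxed and polynomially accelerated alternating projections tuned to principal angles [7], [8].

The TARM algorithm of Xue, Yuan, Ma and Ma [1] rests on a different rule, called the turbo principle: consecutive estimation errors should be orthogonal. The same rule underlies orthogonal approximate message passing [9]. Algorithms of this family obey a state evolution for rotationally invariant operators [10], [11], including with non-separable denoisers [12], and there are extensions to nearly deterministic operators [13]. These results use randomness and let the dimension grow.

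For a fixed operator, [1, Theorem 3] proves convergence of TARM with exactly orthogonal errors, assuming RIP of order $\min(n_1,n_2)$. That assumption makes $\mathcal A$ injective, so it cannot hold when $m<n$. The obstacle to weakening it is that the iterates have high rank and either module can enlarge the error.

In this paper, we ask whether orthogonality alone makes TARM converge. Our starting point is to reflect the tangent space at $X^*$ in the hyperplane orthogonal to the current error. In the linearized iteration, the singular values of $\mathcal A$ on the reflected space never change. From this we obtain a local phase transition between $m=d$ and $m=d+1$, convergence from zero under RIP of order $3r$, and an exact rate. To our knowledge, these are the first deterministic convergence guarantees for this iteration with $m<n$. As in [1, Theorem 3], the parameters are the ideal ones, which depend on $X^*$. The results therefore concern the principle that practical versions of TARM approximate.

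The method has several precedents. Crowder and Wolfe [14] and Powell [15] studied conjugate gradients started in an arbitrary direction, where orthogonality is likewise only local. Conserved spectra of rank-two perturbations go back to Moser [16], and our normalized iteration resembles the discrete Neumann system of Ragnisco [17]. Appendix E adapts a standard construction for finite-gap Jacobi operators [18].

## II. The Ideal TARM Algorithm

### A. Algorithm Description

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\hat e=e/\|e\|$, and $P_S$ for the orthogonal projector onto a subspace $S$. The smallest nonzero singular value of $X^*$ is $\sigma_r$. Throughout, $\mathcal A$ is partial orthogonal, that is, $\mathcal A\mathcal A^T=I$.

Let $\mathcal D$ denote a best rank-$r$ approximation. One iteration of TARM is
$$\begin{aligned}
\text{Module A:}\quad&R^{(t)}=X^{(t-1)}+\mu_t\mathcal A^T\big(y-\mathcal A(X^{(t-1)})\big),\\
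\text{Module B:}\quad&Z^{(t)}=\mathcal D(R^{(t)}),\qquad X^{(t)}=c_t\big(Z^{(t)}-\alpha_tR^{(t)}\big).
\end{aligned}$$
List the errors as $e_{2t}=X^{(t)}-X^*$ and $e_{2t-1}=R^{(t)}-X^*$. By *ideal TARM* we mean the iteration with the parameters of [1, Lemma 1 and Remark 1]:

- $\mu_t$ makes $\langle e_{2t-2},e_{2t-1}\rangle=0$.
- $c_t=\langle Z^{(t)}-\alpha_tR^{(t)},R^{(t)}\rangle/\|Z^{(t)}-\alpha_tR^{(t)}\|^2$.
- $\alpha_t$ makes $\langle e_{2t-1},e_{2t}\rangle=0$. This is a quadratic equation, and we take a real root that minimizes $\|e_{2t}\|$.

A run stops if it reaches $X^*$, and its later errors are set to zero. The existence of the parameters is part of what we prove.

### B. The Tangent Model

Let $T$ be the tangent space at $X^*$ of the rank-$r$ matrices. It has dimension $d$, it contains $X^*$, and its elements have rank at most $2r$. Let $P_k=P_{\ker\mathcal A}$ for even $k$ and $P_k=P_T$ for odd $k$. For $e\ne P_ke$, define
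$$\Phi_k(e)=P_ke-\frac{\|P_ke\|^2}{\|e-P_ke\|^2}\,(e-P_ke).$$
Direct calculation shows that $e'=\Phi_k(e)$ satisfies
$$P_ke'=P_ke,\qquad \langle e,e'\rangle=0,\qquad \frac{\|e'\|}{\|e\|}=\frac{\|P_ke\|}{\|e-P_ke\|},\tag{1}$$
and, if $e'\neq0$,
$$\frac{e}{\|e\|^2}+\frac{e'}{\|e'\|^2}=\frac{P_ke}{\|P_ke\|^2}.\tag{2}$$
Module A acts on the error exactly as $\Phi_0$. Module B is described by the next lemma, which is proved in Appendix A.

**Lemma 1.** *For each $q_0<1$ there is $\theta_0>0$ with the following property. Let $h=R-X^*\ne0$ and $u=P_1h$. Suppose that $q=\|u\|^2/\|h\|^2\le q_0$ and $\theta=\|h\|_2/\sigma_r\le\theta_0$. Then Module B is well defined at $R$, and its output error is $v-\beta h$, where*
$$v\in\operatorname{span}\{X^*,Z\},\qquad v=\frac{u}{1-q}+O(\theta\|u\|),\qquad \beta=\frac q{1-q}+O(\theta q).$$
*The constants depend only on $q_0$. In particular, the output error is $\Phi_1(h)+O(\theta\|\Phi_1(h)\|)$.*

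We call the recursion $e_{k+1}=\Phi_k(e_k)$ the *tangent model*. Only the denoiser has been linearized, and the maps $\Phi_k$ remain nonlinear at every scale.

### C. A Conservation Law

Let $H_ev=v-2\langle\hat e,v\rangle\hat e$ be the reflection in $e^\perp$. Denote by $a_1\le\dots\le a_d$ the eigenvalues of the quadratic form $\|\mathcal Av\|^2$ on $T$. Denote by $b_1(e)\le\dots\le b_d(e)$ those of $\|\mathcal AH_ev\|^2$ on $T$.

**Lemma 2.** *If $e'=\Phi_k(e)\neq0$, then $b(e')=b(e)$. If $P_ke\in\{0,e\}$ for some $k$, then $b(e)=a$.*

*Proof.* The plane $\Pi$ spanned by $e$ and $e'$ is invariant under $P_k$. Since $e\perp e'$, the map $J=H_eH_{e'}=H_{e'}H_e$ equals $I-2P_\Pi$, so it commutes with $P_k$. For even $k$, use $H_{e'}=JH_e$ and $\|\mathcal AJv\|=\|\mathcal Av\|$. For odd $k$, use $H_{e'}=H_eJ$ and $JT=T$. If $P_ke\in\{0,e\}$, then $H_e$ itself commutes with $P_k$, which gives the last claim. ∎

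## III. Low-rank Matrix Recovery

### A. Preliminaries

Both maps $\Phi_k$ preserve the component of the error in $T\cap\ker\mathcal A$. We therefore assume that this intersection is zero. Equivalently $a_1>0$, which forces $m\ge d$. Put
$$B=P_1-P_0,\qquad \mathcal N=\ker B=(\ker\mathcal A+T)^\perp,\qquad \dim\mathcal N=m-d.$$
With $B^+$ the pseudoinverse, define
$$\gamma_k(e)=\big\langle\hat e,\big((-1)^kB^++P_{\mathcal N}\big)\hat e\big\rangle .$$

### B. Phase Transition

We first solve the convergence problem for the tangent model. The proof is in Appendix B.

**Theorem 1.** *Consider the tangent model with $e_0\ne0$, and let*
$$\xi=\frac{\|P_{\mathcal N}e_0\|}{\|e_0\|^2},\qquad \Gamma=\prod_{j=1}^d\sqrt{\frac{b_j(e_0)}{a_j}} .$$

*(a) If $\xi>0$, the orbit is well defined and converges to zero at least linearly. Moreover,*
$$\sum_{k\ge1}\|e_k\|^2=\frac{\Gamma-\gamma_0(e_0)}{2\xi^2}.\tag{3}$$

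*(b) If $\xi=0$, the orbit is well defined and converges to zero if and only if $\gamma_0(e_0)>0$.*

**Remark 1.** The quantity $\gamma_k(e_k)$ increases by exactly $2\xi^2\|e_{k+1}\|^2$ at each step, and the error decays once this quantity is positive. If $m=d$, then $\xi=0$ and an unfavorable sign persists forever. If $m>d$, then $\xi>0$ outside a proper subspace, and the sign is eventually corrected. The error may grow for a long time before that happens.

The threshold carries over to the nonlinear algorithm, as shown in Appendix C.

**Theorem 2.** *The set $\mathcal U=\{u:\|u\|=1,\ b(u)\ne a\}$ is open and has full measure in the sphere. Let $u\in\mathcal U$.*

*(a) Suppose that $P_{\mathcal N}u\ne0$ or $\gamma_0(u)>0$. There are $s_0>0$ and a neighborhood of $u$ such that, for $u'$ in that neighborhood and $0<s<s_0$, ideal TARM started at $X^*+su'$ is well defined and converges linearly to $X^*$. In particular, if $m\geq d+1$, the successful starting points have Lebesgue density one at $X^*$.*

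*(b) Suppose that $m=d$ and $\gamma_0(u)<0$. There is a fixed ball around $X^*$ that the run started at $X^*+su$ leaves, for every sufficiently small $s>0$. These directions form a nonempty open set.*

### C. Convergence From Zero Based on RIP

We next consider the initialization $X^{(0)}=0$ used in [1]. Assume that, for some scale $0<\delta\le1/2$,
$$(1-\varepsilon)\delta\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\varepsilon)\delta\|X\|^2\quad\text{whenever }\operatorname{rank}X\le3r.\tag{4}$$
For fixed $\varepsilon$, a Haar distributed operator satisfies these inequalities with $\delta=m/n$, with high probability, once $m$ exceeds a constant multiple of $r(n_1+n_2)$ [2], [19].

Let $\kappa=\|X^*\|/\sigma_r$ and $L=\lceil\log_2(2\kappa)\rceil$. The following theorem is proved in Appendix D.

**Theorem 3.** *There are absolute constants $c_0,C>0$ such that, if (4) holds and $\varepsilon L\le c_0$, ideal TARM started at zero is well defined and*
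$$\|X^{(t)}-X^*\|\le C\varepsilon\min(t,L)\,\|X^{(t-1)}-X^*\|\le\tfrac12\|X^{(t-1)}-X^*\|$$
*for all $t\geq1$. If also $\varepsilon\kappa\le c_0$, then $|b_j(e_k)-a_j|\le C\varepsilon^2\kappa\delta$ for all $j$ and all nonzero $e_k$.*

**Remark 2.** RIP alone lets the relative size of the high-rank part of the error grow by $O(\varepsilon\sqrt\delta)$ per iteration. This controls about $1/\varepsilon$ iterations. The conservation law controls all later ones.

### D. Convergence Rate

For a vector $b$, let $E(b)$ be the union of the closed intervals with endpoints $a_j$ and $b_j$, taken over the $j$ with $a_j\ne b_j$. Let $g_E$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole at infinity, and set $g_\emptyset=\infty$. The next theorem is proved in Appendix E.

**Theorem 4.** *Consider a non-terminating run covered by Theorem 2(a) or Theorem 3. Then $b(e_k)$ converges to some $b^\infty$, and*
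$$\lim_{t\to\infty}\|X^{(t)}-X^*\|^{1/t}=\exp\big(-g_{E(b^\infty)}(0)\big).\tag{5}$$

Green functions decrease as $E$ grows. Hence, if all $a_j$ and $b_j^\infty$ lie in $[\lambda_-,\lambda_+]$, the rate (5) is at most
$$\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}},\tag{6}$$
with equality when $E$ is this interval. Combining (6) with Theorem 3 gives the following.

**Corollary 1.** *If (4) holds and $\varepsilon\kappa$ is below an absolute constant, the asymptotic rate of ideal TARM started at zero is at most*
$$\frac12\cdot\frac{a_d-a_1}{a_d+a_1}+O(\varepsilon^2\kappa).$$

The linearization of SVP with the best fixed step size has spectral radius $(a_d-a_1)/(a_d+a_1)$. Up to the stated error, the extrinsic step therefore gains at least a factor of two per iteration.

**Remark 3.** In Theorem 2(a), $b^\infty=b(u')+O(s)$. Suppose that $\mathcal A$ is Haar distributed and independent of $u'$. Then $b(u')$ has the same law as $a$. If $m/n\to\delta$ and $d/n\to\vartheta$ with $0<\vartheta<\min(\delta,1-\delta)$, the extreme entries of both converge in probability to $\big(\sqrt{\delta(1-\vartheta)}\pm\sqrt{\vartheta(1-\delta)}\big)^2$ [20]. The square of (6) then equals $(1/\delta-1)\,\vartheta/(1-\vartheta)$. This is the gain that (1) assigns to one iteration when the errors are treated as isotropic, as in state evolution. Here it bounds the true rate when $t\to\infty$ first, then $s\to0$, and then $n\to\infty$.

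**Remark 4.** The initialization in Theorem 3 matters. Take unit vectors $v\in T$ and $v'\in\ker\mathcal A$. Then $H_{v-v'}v=v'$, so $b_1(v-v')=0$. If $m>d$, nearby directions give convergent runs with $E\supset[b_1^\infty,a_1]$ and $b_1^\infty$ arbitrarily small. Their rates approach one, however small $\varepsilon$ is.

## IV. Matrix Completion

An operator that selects a proper subset $\Omega$ of the entries is partial orthogonal. It never satisfies (4) with $\varepsilon<1$, but Theorems 1, 2 and 4 do not need (4). The condition $a_1>0$ says that no nonzero tangent matrix vanishes on $\Omega$, which is the local completability test of [21].

**Corollary 2.** *If $\Omega$ passes this test and $|\Omega|\ge d+1$, ideal TARM converges locally from almost every direction, at the rate (5). If $\Omega$ passes the test and $|\Omega|=d$, it escapes along a nonempty open set of directions.*

For example, let $r\le\min(n_1,n_2)-2$, and let the leading $r\times r$ block of $X^*$ be invertible. Observe the first $r$ rows and the first $r$ columns. These $d$ entries determine $X^*$ through $X_{22}=X_{21}X_{11}^{-1}X_{12}$, and differentiating this relation shows that $a_1>0$. Ideal TARM nevertheless escapes along an open set of directions. Revealing any one further entry reduces the exceptional directions to a null set.

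## V. Conclusions

Exact orthogonality of consecutive errors makes TARM converge without any randomness in the operator. Locally, one measurement beyond the degrees of freedom is necessary and sufficient for convergence from almost every direction. From zero, RIP of order $3r$ with constant $O(1/\log 2\kappa)$ suffices. We have not treated noise or data-driven approximations of the parameters. We also do not know whether the factor $\log 2\kappa$, which SVP does not need, can be removed.

## Appendix A: Proof of Lemma 1

We first rewrite Module B. Put $w=Z-X^*$ and $\nu=R-Z$, so that $h=w+\nu$ and $\nu\perp Z$. Suppose that $Z\neq0$ and $\langle h,\nu\rangle\ne0$.

As $\alpha_t$ varies, the output $X$ is the projection of $R$ onto an arbitrary line through zero in $\operatorname{span}\{Z,\nu\}$, other than the line through $R$. It therefore ranges over the circle $\langle X,X-R\rangle=0$ with $R$ removed. The removed point does not satisfy $\langle h,X-X^*\rangle=0$. Writing $X=(1+\zeta)Z-\beta\nu$, we find that the admissible outputs are exactly the solutions of
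$$\zeta(1+\zeta)\|Z\|^2+\beta(1+\beta)\|\nu\|^2=0,\qquad \beta=\frac{\langle h,w\rangle+\zeta\langle h,Z\rangle}{\langle h,\nu\rangle}.\tag{7}$$
Their errors are
$$X-X^*=w+\zeta Z-\beta\nu=v-\beta h,\qquad v=(1+\beta)w+\zeta Z.\tag{8}$$

Now let $\theta$ be small. By Weyl's inequality, $\sigma_r(Z)\ge(1-\theta)\sigma_r$, $\|\nu\|_2\le\theta\sigma_r$ and $\|w\|_2\le2\theta\sigma_r$. Let $U,V$ project onto the column and row spaces of $X^*$, and let $U',V'$ do the same for $Z$.

The matrix $(I-U')U=-(I-U')w(X^*)^+$ has Frobenius norm at most $\|w\|/\sigma_r$ and spectral norm at most $2\theta$. The same bounds hold for $V(I-V')$. Since $\nu=(I-U')\nu(I-V')$,
$$\|P_1\nu\|\le\|U\nu\|+\|\nu V\|\le2\theta\|w\|.$$
Next, $w-P_1w=(I-U)U'w(I-V)$. Projectors of equal rank satisfy $\|(I-U)U'\|_2=\|(I-U')U\|_2$, so $\|w-P_1w\|\le2\theta\|w\|$. Therefore $\|w-u\|\le4\theta\|w\|$.

If $u=0$, then $Z=X^*$, and $\zeta=\beta=0$ solves (7) with zero error. Assume from now on that $u\ne0$. We have
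$$|\langle\nu,w\rangle|=|\langle\nu,X^*\rangle|=|\langle\nu,w(X^*)^+w\rangle|\le\theta\|w\|^2.$$
Consequently $\|w\|^2$ and $\langle h,w\rangle$ are both $q\|h\|^2(1+O(\theta))$, while $\|\nu\|^2$ and $\langle h,\nu\rangle$ are both $(1-q)\|h\|^2(1+O(\theta))$. Also $|\langle h,Z\rangle|\le\|w\|\|Z\|$. Since $w$ has rank at most $2r$, the ratio $\omega=\|w\|/\|Z\|$ is $O(\theta)$.

Put $\zeta=s\omega$. For bounded $s$, the system (7) reads
$$s(1+s\omega)=-\omega\,\beta(1+\beta)\frac{\|\nu\|^2}{\|w\|^2}=O(\theta),\qquad \beta=\frac q{1-q}\big(1+O(\theta)+O(s)\big).\tag{9}$$
The intermediate value theorem gives a solution with $|s|\le1$, whose error is $O(\|w\|)$. The selected solution has no larger error, so it satisfies $|\zeta|\|Z\|\le\|X-Z\|=O(\|w\|)$. Its $s$ is thus bounded, and (9) gives $s=O(\theta)$. Substituting in (8) proves the estimates. The last claim follows from $\Phi_1(h)=(u-qh)/(1-q)$ and $\|\Phi_1(h)\|\ge\|u\|$. ∎

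## Appendix B: Proof of Theorem 1

The operator $\Lambda=B^2$ commutes with $P_0$ and $P_1$, and
$$P_kP_{k+1}P_k=(I-\Lambda)P_k.\tag{10}$$
Its eigenvalues on $T$ are the $a_j$. On $\mathcal N^\perp=T+\ker\mathcal A$, they lie in $\{a_1,\dots,a_d,1\}$. Let $K=(z-\Lambda)^{-1}$ on $\mathcal N^\perp$, and extend inner products bilinearly for complex $z$.

Along the nonzero part of an orbit, put $\rho_k=\|e_k\|^2$ and $x_k=P_ke_k$. By (1), $x_{k-1}=P_{k-1}e_k$, and we take this as the definition at the initial index. Define
$$W_k(z)=\langle x_k,Kx_k\rangle,\qquad M_k(z)=1-\frac{2\langle x_{k-1},Kx_k\rangle}{\rho_k},\qquad \Psi(z)=\prod_j\frac{z-b_j(e_k)}{z-a_j}.$$
By Lemma 2, $\Psi$ does not depend on $k$. We claim that
$$M_k^2-\Psi=\frac{4(1-z)W_{k-1}W_k}{\rho_k^2},\tag{11}$$
$$M_k+M_{k+1}=-2(1-z)W_k\Big(\frac1{\rho_k}+\frac1{\rho_{k+1}}\Big).\tag{12}$$

To prove (11), put $x=P_0\hat e_k$, $x'=P_1\hat e_k$ and $f=P_1x$. For $v\in T$,
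$$\|\mathcal AH_{e_k}v\|^2-\|\mathcal Av\|^2=4\langle x',v\rangle\langle f,v\rangle-4\|x\|^2\langle x',v\rangle^2.\tag{13}$$
The determinant formula for a rank-two perturbation gives
$$\Psi=\det\left(I-\begin{pmatrix}-4\|x\|^2&2\\2&0\end{pmatrix}\begin{pmatrix}\langle x',Kx'\rangle&\langle x',Kf\rangle\\\langle x',Kf\rangle&\langle f,Kf\rangle\end{pmatrix}\right).$$
Here $\langle x',Kf\rangle=\langle x',Kx\rangle$, and (10) gives $\langle f,Kf\rangle=(1-z)\langle x,Kx\rangle+\|x\|^2$. Expanding yields
$$\Psi=(1-2\langle x',Kx\rangle)^2-4(1-z)\langle x,Kx\rangle\langle x',Kx'\rangle,$$
which is (11).

To prove (12), apply $P_{k+1}$ to (2) and pair the result with $Kx_k$. By (10),
$$1-\tfrac12(M_k+M_{k+1})=1+(1-z)W_k/\|x_k\|^2.$$
Taking norms in (2) gives $\|x_k\|^{-2}=\rho_k^{-1}+\rho_{k+1}^{-1}$, and (12) follows.

We now evaluate at $z=0$. Applying $P_{\mathcal N}$ to (2) shows that $\|P_{\mathcal N}e_k\|=\xi\rho_k$ for all $k$. Put $F_k=-W_k(0)=\|B^+x_k\|^2$, and abbreviate $\gamma_k=\gamma_k(e_k)$. Then
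$$\gamma_k=\frac{F_{k-1}-F_k}{\rho_k}+\xi^2\rho_k .$$
Since $x_k-x_{k-1}=\pm Be_k$, we have $\|B^+(x_k-x_{k-1})\|^2=\rho_k-\xi^2\rho_k^2$. It follows that
$$M_k(0)=\frac{F_{k-1}+F_k}{\rho_k}+\xi^2\rho_k=\gamma_k+\frac{2F_k}{\rho_k}.\tag{14}$$
Substituting in (12) and (11), and using the formula for $\gamma_{k+1}$, we obtain
$$\gamma_{k+1}=\gamma_k+2\xi^2\rho_{k+1},\qquad \gamma_k^2+4\xi^2F_k=\Gamma^2,\qquad F_k-F_{k+1}=(\gamma_k+\xi^2\rho_{k+1})\rho_{k+1}.\tag{15}$$
Moreover $a_1F_k\le\|x_k\|^2\le\min(\rho_k,\rho_{k+1})$. Hence
$$\gamma_k>0\ \Longrightarrow\ F_{k+1}\le(1-a_1\gamma_k)F_k\ \text{ and }\ \rho_{k+1}\le F_k/\gamma_k,\tag{16}$$
$$\xi=0,\ \gamma_k\le0\ \Longrightarrow\ F_{k+1}\ge(1+a_1|\gamma_k|)F_k.\tag{17}$$

An orbit can end in two ways. A step is undefined only if $e_k=P_ke_k$. In that case $\xi=0$, and (10) gives $\gamma_k=-1$. A step reaches zero only if $x_k=0$. In that case $\gamma_k\geq0$, so $\gamma_k=\Gamma=1$ by (15) and Lemma 2.

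*(a)* Since $\xi>0$, every step is defined. If the orbit reaches zero, summing the first identity of (15) gives (3). Otherwise $\gamma_k$ increases strictly within $[-\Gamma,\Gamma]$. Thus $\sum\rho_k<\infty$, $F_k\to0$ and $\gamma_k^2\to\Gamma^2$. The limit of $\gamma_k$ exceeds $-\Gamma$, so it equals $\Gamma$, and $\Gamma>0$. This gives (3), and (16) gives linear convergence.

*(b)* Here $\gamma_k$ is constant. If it is positive, every step is defined and (16) applies. Otherwise $F_0>0$, and (17) gives $\rho_k\ge a_1F_0$ for as long as the orbit is defined. ∎

## Appendix C: Proof of Theorem 2

The set $\mathcal U$ is open because $b$ is continuous. Taking the trace in (13) shows that $b(e)=a$ implies
$$\langle P_0e,P_1e\rangle\|e\|^2=\|P_0e\|^2\|P_1e\|^2.$$
If this were a polynomial identity, the irreducible real polynomial $\|e\|^2$ would divide $\|P_0e\|^2$ or $\|P_1e\|^2$. That is impossible, since neither projector is $0$ or $I$. So $\mathcal U$ has full measure.

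Fix $\eta>0$. By Lemma 2 and compactness, $\|P_k\hat e\|$ and $\|\hat e-P_k\hat e\|$ are bounded below on the cone $\|b(e)-a\|_\infty\ge\eta$. For small $e_k$ in this cone, Lemma 1 shows that the next TARM step is defined, with
$$e_{k+1}=\Phi_k(e_k)+O(\|e_k\|^2),\qquad\|e_{k+1}\|\asymp\|e_k\|.$$
Also $F_k:=\|B^+P_ke_k\|^2\asymp\|e_k\|^2$. The constants here may depend on $\eta$, $\mathcal A$ and $X^*$. The functions $b$ and $\gamma_k$ are Lipschitz on the sphere, so Lemma 2 and (15) give
$$\|b(e_{k+1})-b(e_k)\|_\infty\le C\|e_k\|,\qquad\gamma_{k+1}(e_{k+1})\ge\gamma_k(e_k)-C\|e_k\|.\tag{18}$$

*(a)* Call $e_k$ *$\eta$-good* if $\|b(e_k)-a\|_\infty\ge\eta$ and $\gamma_k(e_k)\ge\eta$. For a small $\eta$-good error, (16) gives
$$F_{k+1}\le(1-a_1\eta+C\|e_k\|)F_k\le(1-a_1\eta/2)F_k .$$
Suppose that $e_{k_0}$ is $2\eta$-good and sufficiently small. While the errors stay $\eta$-good, they decay geometrically, so the losses in (18) total $O(\|e_{k_0}\|)<\eta$. By induction they stay $\eta$-good forever.

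By the proof of Theorem 1, the tangent orbit of $u$ has $\gamma_{k_0}>0$ for some $k_0$. It is then $3\eta$-good for some $\eta>0$. By continuity over these finitely many steps, the TARM error at time $k_0$ is $2\eta$-good and of size $O(s)$, for $u'$ near $u$ and small $s$. Hence, for some $\chi<1$,
$$\|e_{k+j}\|\le C\chi^j\|e_k\|\quad\text{for all }j,k\ge0,\tag{19}$$
and $b(e_k)=b(u')+O(s)$ uniformly in $k$.

If $m>d$, the directions covered have full measure, and $s_0$ can be chosen uniformly on compact subsets of them. This proves the density statement.

*(b)* Now $\mathcal N=0$, so $\gamma$ is conserved in the tangent model and changes by $O(\|e_k\|)$ in a TARM step. Choose $\eta$ with $\|b(u)-a\|_\infty\ge2\eta$ and $\gamma_0(u)\le-2\eta$.

While these inequalities hold with $\eta$ in place of $2\eta$, and the errors stay below a small radius $s_1$, (17) gives $F_{k+1}\ge(1+a_1\eta/2)F_k$. The norms of these errors therefore sum to $O(s_1)$. Choose $s_1$, independently of $s$, so that the resulting drift of $b$ and $\gamma$ is less than $\eta$. Growth then continues until the error exceeds $s_1$.

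Finally, $\langle v,Bv\rangle$ is positive on $T\setminus\{0\}$ and negative on $\ker\mathcal A\setminus\{0\}$. So $B^{-1}$ is indefinite, and $\gamma_0<0$ on a nonempty open set. ∎

## Appendix D: Proof of Theorem 3

All constants in this appendix are absolute, and $\varepsilon\le1/10$. We argue until the run reaches $X^*$, if it ever does. Put $Z^{(0)}=0$ and
$$S_t=\operatorname{span}\{X^*,Z^{(t)}\},\qquad \varphi_t=\operatorname{dist}(\hat e_{2t},S_t)/\sqrt\delta ,$$
so that $\varphi_0=0$. Within iteration $t$, write $e=e_{2t-2}$, $h=e_{2t-1}$ and $e'=e_{2t}$.

If $\varphi_{t-1}\le1/10$, then (4) gives $\delta/2\le p:=\|\mathcal A\hat e\|^2\le3\delta/2$. Module A is then defined, and
$$\|h\|=\|e\|\sqrt{(1-p)/p}\asymp\|e\|/\sqrt\delta.\tag{20}$$

*1) Module A.* Let $S\supset S_{t-1}$ be a subspace of matrices of rank at most $3r$. We claim that
$$\|P_S\hat h\|\le(\varphi_{t-1}+4\varepsilon)\sqrt\delta.\tag{21}$$
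Diagonalizing $\|\mathcal Av\|^2$ on $S$ gives an orthonormal basis $\sqrt{\lambda_j}f_j+\sqrt{1-\lambda_j}f_j'$. Here the $f_j\in(\ker\mathcal A)^\perp$ and $f_j'\in\ker\mathcal A$ are orthonormal, and $|\lambda_j-\delta|\le\varepsilon\delta$. Replacing every $\lambda_j$ by $\delta$ defines a subspace $\tilde S$ with $\|P_S-P_{\tilde S}\|_2\le2\varepsilon\sqrt\delta$.

The plane with orthonormal basis $\hat e,\hat h$ has another orthonormal basis $f\in(\ker\mathcal A)^\perp$, $f'\in\ker\mathcal A$. Therefore
$$\|P_{\tilde S}\hat e\|^2+\|P_{\tilde S}\hat h\|^2=\|P_{\tilde S}f\|^2+\|P_{\tilde S}f'\|^2\le\delta+(1-\delta)=1.$$
So $\|P_{\tilde S}\hat h\|\le\operatorname{dist}(\hat e,\tilde S)$, and (21) follows.

*2) Module B.* Let $\ell=\|P_{S_t}h\|$, and suppose that $\ell\le\min(\|h\|,\|X^*\|)/10$. We claim that Module B is defined and
$$\|e'\|\le4\ell,\qquad\varphi_t\sqrt\delta\le\ell/\|h\|.\tag{22}$$
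In the notation of (7), optimality of $Z$ gives $\|\nu\|\le\|h\|$. Hence $\|w\|^2\le2\langle h,w\rangle\le2\ell\|w\|$. It follows that $\|w\|\le2\ell$, $\|Z\|\ge0.8\|X^*\|\ge8\ell$ and $\langle h,\nu\rangle\ge0.98\|h\|^2$.

For $-\ell/\|Z\|\le\zeta\le0$, we get $|\beta|\le3.1\ell^2/\|h\|^2$. The left side of the first equation in (7) is nonnegative at $\zeta=0$. It is at most $-7\ell^2+4\ell^2$ at $\zeta=-\ell/\|Z\|$. So a solution exists, and by (8) its error is at most $4\ell$. The selected solution does at least as well.

By (8) and $e'\perp h$, the error $e'$ is the projection of some $v\in S_t$ onto $h^\perp$. The sine of the angle between $e'$ and $v$ is thus $|\langle\hat v,\hat h\rangle|\le\ell/\|h\|$. This proves (22).

*3) The first $L$ iterations.* Apply (21) with $S=S_{t-1}+S_t$, and then apply (20) and (22). For small $c_0$, induction gives
$$\varphi_t\le4\varepsilon t,\qquad\|e_{2t}\|\le C\varepsilon t\|e_{2t-2}\|\le\tfrac12\|e_{2t-2}\|\qquad(t\le L).$$
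In particular, $\|e_{2L}\|\le\sigma_r$.

*4) The remaining iterations.* Suppose that $\varphi_{t_0}+\varepsilon\le\eta$ and that $\eta\max(1,\|e_{2t_0}\|/\sigma_r)$ is below a small constant. We show that, for all $t>t_0$,
$$\|e_{2t}\|\le C\eta\|e_{2t-2}\|,\qquad\|b(e_{2t})-b(e_{2t_0})\|_\infty\le C\eta^2\delta\,\|e_{2t_0}\|/\sigma_r.\tag{23}$$
Taking $t_0=L$ and $\eta=5\varepsilon L$ then proves the first assertion of the theorem. Taking $t_0=0$ and $\eta=\varepsilon$ proves the second, since $e_0\in T$ gives $b(e_0)=a$ and Module A preserves $b$.

Put $\psi_t=\|P_1\hat e_{2t-1}\|/\sqrt\delta$ and $D_t=\max_j|b_j(e_{2t})/\delta-1|$. Expanding the reflection gives
$$\|\mathcal AH_ev\|^2-\|\mathcal Av\|^2=4\sqrt{p(1-p)}\,\langle\hat e,v\rangle\langle\hat h,v\rangle.$$
The norm of a quadratic form $\langle f,v\rangle\langle f',v\rangle$ lies between $\|f\|\|f'\|/2$ and $\|f\|\|f'\|$. Restricting to $T$ and using (4), we obtain, whenever $\varphi_t\le1/10$,
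$$D_t\le\varepsilon+C'\psi_{t+1},\qquad\|P_1\hat e_{2t}\|\,\psi_{t+1}\le C'(D_t+\varepsilon).\tag{24}$$
By (21) with $S=T+S_{t_0}$, we have $\psi_{t_0+1}\le4\eta$. Hence $D_{t_0}\le C_1\eta$ with $C_1=1+4C'$. Set $C_2=\max\{4,2C'(C_1+2)\}$. We prove by induction on $t>t_0$ that
$$\psi_t\le C_2\eta,\qquad \varphi_{t-1}\le4C_2\eta.$$

Assume these bounds up to $t$. Apply (21) to $S_{t-1}$ enlarged by an arbitrary rank-one matrix. With (20), this gives
$$\theta_t:=\|h\|_2/\sigma_r=O(\eta\|e\|/\sigma_r).$$
Lemma 1 applies with $q=\psi_t^2\delta$ and $q_0=1/2$. It yields
$$\|e'\|\le C\eta\|e\|\le\|e\|/2,\qquad\varphi_t\le4\psi_t,\qquad\|P_1\hat e'\|\ge1/2.$$

It remains to bound the drift of $b$. Let $\tilde e=\Phi_1(h)$, so that $b(\tilde e)=b(e)$ by Lemma 2. For a unit $v\in T$, Lemma 1 lets us write $H_{e'}v=v_1+\beta_1\hat h$ and $H_{\tilde e}v=v_2+\beta_2\hat h$, where $v_i\in T+S_t$ and
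$$\|v_i\|=O(1),\quad\beta_i=O(\eta\sqrt\delta),\quad\|v_1-v_2\|=O(\theta_t),\quad\beta_1-\beta_2=O(\theta_t\eta\sqrt\delta).$$
Consider the bilinear form $Q(f,f')=\langle\mathcal Af,\mathcal Af'\rangle/\delta-\langle f,f'\rangle$. For unit $f,f'\in T+S_t$, it satisfies
$$|Q(f,f')|\le\varepsilon,\qquad|Q(f,\hat h)|\le C/\sqrt\delta,\qquad|Q(\hat h,\hat h)|\le1/\delta.$$
Evaluate $Q$ on the sum and the difference of the two reflected vectors. Both have norm one, so
$$\|\mathcal AH_{e'}v\|^2-\|\mathcal AH_{\tilde e}v\|^2=O(\theta_t\eta\delta).$$
Weyl's inequality gives $\|b(e')-b(e)\|_\infty=O(\theta_t\eta\delta)$.

The errors at least halve at each iteration, so summing proves (23) up to $t$. By the smallness assumption, $D_t\le(C_1+1)\eta$. Then (24) gives $\psi_{t+1}\le C_2\eta$, which closes the induction. ∎

## Appendix E: Proof of Theorem 4

*1) Reduction to the tangent model.* Both kinds of runs satisfy (19) and $\limsup_k\|P_k\hat e_k\|<1$. By Lemmas 1 and 2, $b(e_{k+1})-b(e_k)=O(\|e_k\|)$, so $b^\infty$ exists. Write $E=E(b^\infty)$.

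The rescaled tails $(e_{2i+j}/\|e_{2i}\|)_{j\ge0}$ are precompact for termwise convergence. Every limit as $i\to\infty$ is a tangent orbit that starts at a unit vector, has $b=b^\infty$, and satisfies (19). We show that, uniformly over such orbits:

- if $E=\emptyset$, the orbit reaches zero within $O(d)$ steps;
- if $E\neq\emptyset$, then $\log\|e_{2t}\|=-t\,g_E(0)+O(1)$.

In the first case, the contraction factor of the actual run over a fixed number of steps tends to zero. In the second, every sufficiently late block of $t$ iterations contracts by $\exp(-tg_E(0)+O(1))$, with $O(1)$ independent of $t$. Either statement implies (5).

*2) An auxiliary function.* The perturbation (13) has at most one positive and one negative eigenvalue. So the counting functions of $a$ and $b^\infty$ differ by at most one, and $E$ is the closure of $\{z\in\mathbb R:\Psi(z)<0\}$. Hence $\sqrt\Psi$ has a meromorphic branch on $\overline{\mathbb C}\setminus E$ that equals $1$ at infinity.

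Suppose that $e_0,\dots,e_{2t+1}$ are nonzero. Then $W_0,\dots,W_{2t}$ are nonzero rational functions of degree at most $d+1$. Each has a simple zero at infinity, and its other zeros and poles lie in $[a_1,1]$. Define
$$Y_0^\pm=1,\qquad Y_k^\pm=-\frac{\rho_k\big(M_k\pm\sqrt\Psi\big)}{2W_{k-1}}\,Y_{k-1}^\pm .$$
Identities (11) and (12) give
$$Y_k^+Y_k^-=(1-z)^k\frac{W_k}{W_0},\qquad\frac{Y_{k+1}^\pm}{\rho_{k+1}}=(1-z)\left[\Big(\frac1{\rho_k}+\frac1{\rho_{k+1}}\Big)Y_k^\pm-\frac{Y_{k-1}^\pm}{\rho_k}\right].$$
By the recurrence, each of the functions $Y_{2t}^\pm/(1-z)^t$ is a combination of $1$ and $Y_1^\pm$ with polynomial coefficients. Each therefore has $O(d)$ finite poles, counted with multiplicity, all in $[a_1,1]$. Their product is $W_{2t}/W_0$, so the same holds for their zeros. Consequently
$$f_t=\frac{Y_{2t}^+}{Y_{2t}^-}=\prod_{k=1}^{2t}\frac{M_k+\sqrt\Psi}{M_k-\sqrt\Psi}$$
has $O(d)$ finite zeros and poles, all in $[a_1,1]$. By (11), each factor has a simple pole at infinity.

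If $E=\emptyset$, then $f_t$ is rational, and counting zeros and poles gives $t=O(d)$. This proves the first claim.

*3) Evaluation at zero.* Let $E\ne\emptyset$. The orbit converges, so $\Gamma>0$ by Appendix B. Thus $0\notin E$ and $\sqrt\Psi(0)=\Gamma$.

The boundary values of $M_k/\sqrt\Psi$ on $E$ lie in $i\mathbb R\cup\{\infty\}$. This extends to the finitely many zeros and poles, since the ratio is locally meromorphic in a square root of the coordinate. Hence $|f_t|\to1$ on $E$. Writing $g(\cdot,z')$ for the Green function with pole at $z'$, the maximum principle gives
$$\log|f_t(0)|=2t\,g_E(0)+\sum_{\text{finite poles }z'}g(0,z')-\sum_{\text{zeros }z'}g(0,z')=2t\,g_E(0)+O(1).$$
The last step holds because $g(0,\cdot)$ is bounded on $[a_1,1]\setminus E$.

Put $\tau_k=\sum_{j>k}\rho_j$. Summing (15) gives $(\Gamma+\gamma_k)\tau_k=2F_k$, both when $\xi>0$ and when $\xi=0$. By (14) and (15),
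$$M_k(0)=\gamma_k+2F_k/\rho_k=-\gamma_{k-1}+2F_{k-1}/\rho_k.$$
Therefore
$$M_k(0)+\Gamma=\frac{2F_k\tau_{k-1}}{\rho_k\tau_k},\qquad M_k(0)-\Gamma=\frac{2F_{k-1}\tau_k}{\rho_k\tau_{k-1}},\qquad f_t(0)=\frac{F_{2t}}{F_0}\Big(\frac{\tau_0}{\tau_{2t}}\Big)^2.$$
Since $b^\infty\ne a$, the compactness argument of Appendix C and (19) give $F_k\asymp\tau_k\asymp\rho_k$ uniformly. Thus $f_t(0)\asymp\|e_{2t}\|^{-2}$, which proves the second claim. ∎
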